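# The price of imbalance in affinely weighted penalized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Beran (2013) estimated $p$ mean vectors of dimension $d$ by penalized least squares (PLS) with $K$ penalties, each weighted by a $d\times d$ positive semidefinite matrix. For fixed $d$ and $K$, bounded weights and bounded average signal, he showed that minimizing estimated risk gives regret $o(p)$ in total squared error. We prove finite-sample bounds for unrestricted weights and means. Let the design be complete, with ratio $\rho$ of largest to smallest cell count. Let the errors be sub-Gaussian and the penalties mutually orthogonal, as the tensor-product MANOVA penalties are. Put $\kappa=d\sum_s\min(d,p_s)\le Kd^2$, where $p_s$ is the rank of penalty $s$. For $0<\alpha\le1$, Beran's estimator has risk at most $1+\alpha$ times the oracle risk plus $O(\alpha^{-1}\kappa\log(2\rho/\alpha))$. An aggregated estimator has regret $O(\kappa\log 2\rho)$. For normal errors and $d\ge2$, the minimax regret is always at least $2\kappa/9$. If also $K$ exceeds an absolute constant, its worst value over such designs and penalties has exact order $Kd^2\log2\rho$. We also extend Beran's limit theorems to errors with two moments, and his risk convergence theorem to an error covariance estimated consistently in mean.

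*Keywords and phrases:* unbalanced design, matrix penalty weights, oracle inequality, minimax regret.

*Since all models are wrong the scientist must be alert to what is importantly wrong.* — G. E. P. Box

## 1. Introduction

Our subject is the cost of learning several matrix-valued penalty weights from an unbalanced multivariate layout. The data follow the linear model

$$Y=CM+E. \tag{1.1}$$

The $p\times d$ mean matrix $M$ is unrestricted. The $n\times p$ incidence matrix $C$ assigns each row of $Y$ to a cell, that is, to a row of $M$. Hence $C'C=\operatorname{diag}(n_1,\dots,n_p)$. The design is assumed *complete*, meaning that all $n_i\ge1$. Its *imbalance* is

$$\rho=\max_i n_i/\min_i n_i .$$

The entries of $E$ are independent, with mean 0 and variance 1. Until Section 7 they are also sub-Gaussian: $\mathrm E\exp(uE_{ij})\le\exp(\sigma^2u^2/2)$ for all real $u$.

Beran [4] fits (1.1) by PLS and chooses the weights of the $K$ penalties by minimizing estimated risk. His Theorems 6.1 and 6.2 show that loss, risk and estimated risk differ uniformly by $o(p)$, and that the adaptive fit comes within $o(p)$ of the best candidate. They fix $d$ and $K$, bound the weights and the average squared signal, assume four moments, and give no rate.

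In a balanced design, mutually orthogonal penalties split the problem into independent pieces. Imbalance couples all the pieces. We find that the worst-case price of this coupling is a factor $\log 2\rho$.

- For orthogonal penalties, Section 5 gives oracle inequalities whose remainders are of order at most $Kd^2\log2\rho$, whatever the number of cells, the weights and the means.
- For normal errors and $d\ge2$, Section 6 gives two lower bounds. One matches the upper bound for every orthogonal penalty system when $\rho$ is bounded. The other shows that $Kd^2\log2\rho$ is the exact worst-case order once $K$ exceeds an absolute constant.
- Section 7 recovers both of Beran's theorems under weaker hypotheses and treats an estimated error covariance.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The letter $c$ denotes positive constants that may change between occurrences, and $a\lesssim b$ means $a\le cb$. Constants depend only on $\sigma$. In Sections 4 and 6 they are absolute.

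## 2. The candidate estimators

Let $Q_1,\dots,Q_K$ be $p\times p$ positive semidefinite penalty matrices, not all zero, with ranks $p_s$. Let $N=(N_1,\dots,N_K)$ consist of $d\times d$ positive semidefinite weights. The *candidate PLS estimator* minimizes

$$|Y-CM|^2+\sum_s|Q_s^{1/2}MN_s^{1/2}|^2 . \tag{2.1}$$

With $m=\operatorname{vec}(M)$, the penalty equals $m'Q(N)m$, where $Q(N)=\sum_sN_s\otimes Q_s$.

The penalties are *orthogonal* if $Q_sQ_t=0$ for $s\ne t$. The tensor-product penalties of [4, Sections 4–5] are orthogonal for every choice of annihilators, because each acts on a single MANOVA component.

Sharp earlier results concern simpler candidate classes. One scalar weight generates ordered smoothers. For these, Kneip [11] bounded the regret of risk minimization by a multiple of one plus the square root of the oracle risk. Bellec and Yang [2] obtained bounded regret by Q-aggregation, a method developed in [7, 1]. General finite families of smoothers are treated in [1, 6], with remainders that grow with the cardinality of the family.

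For matrix weights, Beran [3] studied balanced designs with projection penalties. Matsuda [13] bounded the regret of the Efron–Morris estimator, which corresponds to one identity penalty in a balanced design, by $2d(d+1)$. Solnon, Arlot and Bach [18] allow one general penalty, but require the set of weights to be of polynomial cardinality or jointly diagonalizable. Under imbalance, Kwon [12] proved asymptotic optimality over one unrestricted matrix of fixed size, and Brown, Mukherjee and Weinstein [5] treated univariate additive two-way layouts. None of these works determines the regret for several matrix weights coupled by an unbalanced design.

## 3. Risk, estimated risk, and regret

Let $D=I_d\otimes C'C$, $\xi=D^{1/2}m$ and $z=D^{1/2}\hat m_{ls}$, where $\hat m_{ls}$ is the least squares estimator. Then $z=\xi+\varepsilon$. The entries of $\varepsilon$ are normalized sums of disjoint sets of errors, so they satisfy the assumptions made on $E$. In these coordinates, (2.1) gives the estimator $S(N)z$, with

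$$S(N)=D^{1/2}[D+Q(N)]^{-1}D^{1/2}. \tag{3.1}$$

This matrix is symmetric, with spectrum in $[0,1]$. The loss $|C\hat M-CM|^2$, the risk and the estimated risk of $Sz$ are

$$L(S)=|Sz-\xi|^2,\quad r(S)=|S|^2+|(I-S)\xi|^2,\quad \hat r(S)=|(I-S)z|^2+2\operatorname{tr}S-pd .$$

In [4] all three are divided by $p$. We also put $\zeta=|\varepsilon|^2-pd$, which does not depend on $S$.

Let $\mathcal N$ be any nonempty set of weights, and let $\mathcal F$ be the compact closure of $\{S(N):N\in\mathcal N\}$. The *oracle risk* is $r^*=\min_{\mathcal F}r$. The *regret* of an estimator is its risk minus $r^*$. We consider two estimators.

- The *adaptive estimator* of [4] is $\hat Sz$, where $\hat S$ minimizes $\hat r$ over $\mathcal F$.
- The *Q-aggregate* is $S_{\hat\pi}z$. Here $S_\pi=\int S\,d\pi$, and $\hat\pi$ minimizes $\hat r(S_\pi)+\int\hat r\,d\pi$ over probability measures on $\mathcal F$.

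The second criterion is a continuous function of $z$ and $\int(S,S^2)\,d\pi$, and this integral ranges over a compact set. Both estimators therefore exist and can be chosen measurably.

The upper bounds hold with either of the following choices of $(\kappa,\beta)$:

$$\begin{aligned}
&\text{(O) orthogonal penalties:}&&\kappa=d\textstyle\sum_s\min(d,p_s),&&\beta=\rho;\\
&\text{(G) general penalties:}&&\kappa=Kd^2,&&\beta=pd.
\end{aligned}$$

Case (O) is our main concern. Case (G) rests on a standard counting argument and is included to cover the full setting of [4]. For $0<\alpha\le1$, put

$$\Lambda(\alpha)=\kappa\log(2\beta/\alpha).$$

## 4. Local size of the candidate class

This section bounds the number of distinguishable candidates near a given one. The bound must not depend on the size of $\xi$ or on the spectra of the penalties. We use repeatedly that a ball of radius $R$ in a $k$-dimensional normed space has a $\theta$-net of size at most $(1+2R/\theta)^k$.

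### 4.1. One eigenvector of one weight

In this subsection, $Q=\operatorname{diag}(\gamma_i)$ is positive definite and $N^*$ is a single weight. Put $T^*=(I+N^*\otimes Q)^{-1}$ and $H_\nu=(I+\nu Q)^{-1}$. Let $\Xi=[I,b]$ be the identity matrix with an arbitrary column $b$ appended. For a unit vector $v\in R^d$ and $\nu\ge0$, define

$$\Phi(v,\nu)=(v'\otimes I)(I_d\otimes H_\nu-T^*)\Xi .$$

**Lemma 4.1.** *Let $u>0$ and $0<\theta\le1/4$. The pairs $(v,\nu)$ with $|\Phi(v,\nu)|^2\le u$ can be divided into at most $d(1+4u/\theta^2)(1+4/\theta)^{2d}$ classes. Within each class,*

$$\|H_\nu-H_{\bar\nu}\|\le2\theta,\qquad|\Phi(v,\nu)-\Phi(\bar v,\bar\nu)|\le10\theta\sqrt u .$$

*Proof.* Let $(\mu_k,v_k^*)$ be orthonormal eigenpairs of $N^*$. The identity block of $\Xi$ gives

$$u\ge\sum_k(v'v_k^*)^2|H_\nu-H_{\mu_k}|^2 .$$

Thus $|H_\nu-H_{\mu_k}|^2\le u$ for some $k$. Suppose that $\nu_1<\dots<\nu_l$ satisfy this for the same $k$, and that the $H_{\nu_j}$ are $\theta$-separated in spectral norm. The entries of $H_\nu$ are monotone in $\nu$, so, as in [2, Lemma 5.2],

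$$(l-1)\theta^2\le\sum_j|H_{\nu_j}-H_{\nu_{j+1}}|^2\le|H_{\nu_1}-H_{\nu_l}|^2\le4u .$$

We can therefore assign each relevant $\nu$ to one of at most $d(1+4u/\theta^2)$ centers $a$ with $\|H_\nu-H_a\|\le\theta$.

Fix a center $a$, and write $h_{\nu i}=(1+\nu\gamma_i)^{-1}$. Define a diagonal matrix $G$ by

$$G_{ii}=\begin{cases}h_{ai}/h_{\nu i}&\text{if }h_{ai}\ge1/2,\\ (1-h_{ai})/(1-h_{\nu i})&\text{otherwise.}\end{cases}$$

The denominators are at least $1/4$, so $\|G-I\|\le4\theta$. The entries of $GH_\nu$ are $h_{ai}$ in the first case and $(1-h_{ai})/(\nu\gamma_i)$ in the second. Hence $GH_\nu=H^{(1)}+\nu^{-1}H^{(2)}$, where $H^{(1)}$ and $H^{(2)}$ depend only on $a$. The second term is absent if $\nu=0$.

By the resolvent identity,

$$\Phi(v,\nu)=H_\nu(w'\otimes Q)T^*\Xi,\qquad w=(N^*-\nu I)v\in R^d .$$

It follows that $G\Phi$ lies in a linear space of dimension at most $2d$ that depends only on $a$. Moreover, $|G\Phi|\le2\sqrt u$ and $|G\Phi-\Phi|\le4\theta\sqrt u$. Subdividing by a $\theta\sqrt u$-net for $G\Phi$ completes the proof. □

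### 4.2. Balanced designs

Assume (O), and put $T(N)=[I+Q(N)]^{-1}$. Call the index $s$ *large* if $p_s\ge d$, and *small* otherwise.

**Lemma 4.2.** *Fix weights $N^*$, a matrix $\Xi=[I,b]$, $t\ge\kappa$ and $0<\theta\le1/4$. Consider the $N$ that agree with $N^*$ at all small indices and satisfy $|(T(N)-T(N^*))\Xi|^2\le t$. They can be divided into at most $\exp\{c\kappa\log(t/(\kappa\theta))\}$ classes. Within each class,*

$$\|T(N)-T(\bar N)\|\le6\theta,\qquad|(T(N)-T(\bar N))\Xi|\le17\theta\sqrt t .$$

*Proof.* We may assume that some index is large. By orthogonality, $T(N)$ is block diagonal, and its block $T_s$ on $R^d\otimes\operatorname{range}(Q_s)$ depends only on $N_s$. Let $N_s$ have eigenvalues $\nu_{sj}$ and orthogonal eigenvector matrix $V_s=(v_{s1},\dots,v_{sd})$. Using the notation of Section 4.1 within block $s$,

$$T_s=\sum_jv_{sj}v_{sj}'\otimes H_{\nu_{sj}},\qquad (T_s-T_s^*)\Xi_s=\sum_j(v_{sj}\otimes I)\Phi_{sj}, \tag{4.1}$$

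where $\Phi_{sj}=\Phi(v_{sj},\nu_{sj})$. Thus $\sum_{s,j}|\Phi_{sj}|^2\le t$.

Let $J$ be the number of pairs $(s,j)$ with $s$ large, so that $Jd\le\kappa$. Round each $|\Phi_{sj}|^2$ up to a positive multiple $u_{sj}$ of $t/J$. Then $\sum u_{sj}\le2t$, which leaves at most $\binom{2J}{J}\le4^J$ possible arrays $(u_{sj})$.

Classify $N$ by this array, by a spectral-norm $\theta$-net for each $V_s$, and by the classes of Lemma 4.1 with $u=u_{sj}$. Within a class, (4.1) bounds the first distance by $6\theta$ and the second by $2\theta\sqrt t+10\theta\sqrt{2t}$.

By the arithmetic-geometric mean inequality, the number of classes is at most

$$4^J(1+4/\theta)^{3Jd}\,\big[d\,(1+8t/(J\theta^2))\big]^J .$$

The logarithm of the last factor is at most $2Jd+Jd\log(1+8t/(Jd\theta^2))$. This expression increases with $Jd$, so we may replace $Jd$ by $\kappa$. □

### 4.3. Unbalanced designs

Fix $\xi$ and weights $N^*$. Write

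$$S^*=S(N^*),\qquad\Delta=S(N)-S^*,\qquad x=\Delta\xi,\qquad\delta^2=|\Delta|^2+|x|^2 .$$

Note that $\delta^2=\mathrm E|\Delta z|^2$ and $\|\Delta\|\le1$. A bar indicates evaluation at $\bar N$.

**Proposition 4.3.** *Assume (O) or (G). There are orthogonal projections $\Pi=\Pi(N)$, of rank at most $\kappa$, for which $A=\Delta(I-\Pi)$ has the following property. For $t\ge\kappa$ and $0<\theta\le1$, the set $\{N:\delta^2\le t\}$ can be divided into at most $\exp\{c\kappa\log(2\beta t/(\kappa\theta))\}$ classes, within each of which*

$$\|A-\bar A\|+\|\Pi-\bar\Pi\|+t^{-1/2}\big(|A-\bar A|+|x-\bar x|\big)\le\theta. \tag{4.2}$$

*Proof.* Assume (O). Dividing $D$ and all $Q_s$ by $\min n_i$ leaves $S(N)$ unchanged, so suppose that $I\preceq D\preceq\rho I$. Put $F=[D+Q(N)]^{-1}$ and $\Gamma(N)=D^{1/2}F\,T(N)^{-1}$. Then

$$\Gamma(N)=D^{1/2}[I-F(D-I)],\qquad\Gamma(N)^{-1}=[I+T(N)(D-I)]D^{-1/2}.$$

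Consequently, however large the weights are,

$$\|\Gamma\|\le\rho^{3/2},\qquad\|\Gamma^{-1}\|\le\rho,\qquad\|\Gamma(N)-\Gamma(\bar N)\|\le\rho^{7/2}\|T(N)-T(\bar N)\| . \tag{4.3}$$

The resolvent identities for $F$ and $T$ give

$$S(N)-S(\bar N)=\Gamma(N)\,[T(N)-T(\bar N)]\,\Gamma(\bar N)' . \tag{4.4}$$

Let $\mathcal V$ be the sum of the spaces $R^d\otimes\operatorname{range}(Q_s)$ over small $s$. Its dimension is at most $\kappa$. Let $N^\circ$ agree with $N$ at large indices and with $N^*$ at small ones. Define $\Pi$ as the projection onto $\Gamma(N^\circ)\mathcal V$.

By (4.4), the symmetric matrix $S(N^\circ)-S(N)$ has its range in $\Gamma(N^\circ)\mathcal V$. Therefore

$$A=[S(N^\circ)-S^*](I-\Pi),\qquad|S(N^\circ)-S^*|\le\sqrt t+\sqrt\kappa\le2\sqrt t . \tag{4.5}$$

With $b=\Gamma(N^*)'\xi$, identity (4.4) also gives

$$x=\Gamma(N^\circ)\big\{[T(N^\circ)-T(N^*)]b+w\big\}\quad\text{for some }w\in\mathcal V. \tag{4.6}$$

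The two terms in braces are orthogonal, so each has norm at most $\rho\sqrt t$. In addition,

$$|T(N^\circ)-T(N^*)|\le|T(N)-T(N^*)|\le\rho^2\sqrt t .$$

Apply Lemma 4.2 to $N^\circ$, with $2\rho^4t$ in place of $t$ and with accuracy $\theta_0$. Subdivide the classes by a $\theta_0\rho\sqrt t$-net for $w$, which has at most $(3/\theta_0)^\kappa$ points. Within a resulting class, (4.3) gives

$$\|\Pi-\bar\Pi\|\le\|(I-\bar\Pi)\Pi\|+\|(I-\Pi)\bar\Pi\|\le2\rho\|\Gamma(N^\circ)-\Gamma(\bar N^\circ)\|\le12\rho^{9/2}\theta_0 .$$

By (4.4), the difference $S(N^\circ)-S(\bar N^\circ)$ has spectral norm at most $6\rho^3\theta_0$ and Frobenius norm at most $25\rho^5\theta_0\sqrt t$. Equations (4.3), (4.5) and (4.6) now bound the left side of (4.2) by $c\rho^5\theta_0$. Choose $\theta_0=\theta/(c\rho^5)$. The powers of $\rho$ enter the number of classes only inside the logarithm, as required.

Under (G), take $\Pi=0$. The entries of $\Delta$ and $x/\sqrt t$ lie in $[-1,1]$. Classify them by a grid of mesh $\theta/(4pd)$, which ensures (4.2). By Cramer's rule, the class is determined by the signs of $l\lesssim(pd)^3/\theta$ polynomials of degree at most $pd$ in at most $Kd^2$ variables. By Warren's theorem [19], in the form used by Goldberg and Jerrum [8], $l$ polynomials of degree at most $g$ in $q$ variables have at most $(22gl)^q$ sign patterns, zeros included. This gives the stated count. □

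## 5. Finite-sample theory

Throughout this section, the errors are sub-Gaussian and (O) or (G) holds. No restriction is placed on $\xi$ or $\mathcal N$. For $S,S^*\in\mathcal F$, define $\Delta$, $x$ and $\delta$ as above, and let

$$Z(S)=\varepsilon'\Delta z-\operatorname{tr}\Delta .$$

**Lemma 5.1.** *For $S^*\in\mathcal F$ and $0<\alpha\le1$, each of*

$$\sup_{\mathcal F}\big\{|Z|+\big||\Delta z|^2-\delta^2\big|-\alpha\delta^2\big\}_+,\qquad\sup_{\mathcal F}\big\{|L-r|-\alpha(\delta^2+r(S^*))\big\}_+$$

*has expectation at most $c\Lambda(\alpha)/\alpha$.*

*Proof.* By continuity and Fatou's lemma, it suffices to consider $S=S(N)$ and $S^*=S(N^*)$. We use chaining followed by slicing, as in [2].

Put $\chi(B,a)=\varepsilon'B\varepsilon-\operatorname{tr}B+a'\varepsilon$. The Hanson–Wright inequality [17] and the sub-Gaussian tail bound give

$$\mathrm P\big[|\chi(B,a)|>c\{(|B|+|a|)\sqrt u+\|B\|u\}\big]\le4e^{-u}. \tag{5.1}$$

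Fix $t\ge\kappa$ and $u\ge0$. Set $h_0=\kappa\log(2\beta t/\kappa)$ and $h=h_0+u$.

Consider a family of pairs $(B,a)$ that is bounded by a constant in the norm $\|B\|+(|B|+|a|)/\sqrt\tau$. Suppose that it has $2^{-j}$-nets in this norm of log-cardinality at most $c(j+1)h_0$. Apply (5.1) to the links between successive nets, with tail parameter $c(j+1)h_0+u$, and sum over $j$. With probability at least $1-e^{-u}$, this gives

$$\sup|\chi(B,a)|\lesssim\sqrt{\tau h}+h. \tag{5.2}$$

Let $(B_0,a_0)$ be fixed, with $\|B_0\|\le1$ and $|B_0|^2+|a_0|^2\le t$. By Proposition 4.3, (5.2) applies to the following families, indexed by $\{\delta^2\le t\}$:

1. $(\Pi,0)$ with $\tau=\kappa$, since $|\Pi-\bar\Pi|\le\sqrt{2\kappa}\,\|\Pi-\bar\Pi\|$;
2. $(A+A'\Pi,\,x)$ with $\tau=t$;
3. $\big((B_0+A)'(B_0+A),\,2(B_0+A)'(a_0+x)\big)$ with $\tau=t$.

The first family gives $|\Pi\varepsilon|^2\lesssim h$. We have

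$$Z=\chi(A+A'\Pi,x)+\chi(\Pi\Delta\Pi,0),\qquad|\chi(\Pi\Delta\Pi,0)|\le|\Pi\varepsilon|^2+\kappa,$$

so the second family gives $|Z|\lesssim\sqrt{th}+h$.

For $y=(B_0+A)\varepsilon+a_0+x$, the third family gives $\big||y|^2-\mathrm E|y|^2\big|\lesssim\sqrt{th}+h$. In particular, $|y|^2\lesssim t+h$. The same deviation bound holds for $y+\Delta\Pi\varepsilon$, because $|\Delta\Pi\varepsilon|^2\lesssim h$ and $\mathrm E|\Delta\Pi\varepsilon|^2\le\kappa$.

Take $(B_0,a_0)=(0,0)$, and then $(S^*,(S^*-I)\xi)$. With probability at least $1-4e^{-u}$, uniformly on $\{\delta^2\le t\}$,

$$|Z|+\big||\Delta z|^2-\delta^2\big|+|L-r|\,1\{r(S^*)\le t\}\lesssim\sqrt{th}+h. \tag{5.3}$$

Now use (5.3) with $t_k=2^k\kappa$ and tail parameter $u+k$, for all $k\ge0$ at once. The total failure probability is at most $7e^{-u}$. The $k$th bound is at most

$$\frac{\alpha t_k}4+\frac c\alpha\{\kappa\log2\beta+2k\kappa+u\}\le\frac{\alpha t_k}2+\frac c\alpha\{\Lambda(\alpha)+u\},$$

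because $\sup_k(ck/\alpha-\alpha2^k/4)\lesssim\alpha^{-1}\log(2/\alpha)$. For the first assertion, choose the least $k$ with $t_k\ge\delta^2$, so that $t_k\le\kappa+2\delta^2$. For the second, use $\delta^2+r(S^*)$ in place of $\delta^2$. Integration over $u$ completes the proof. □

The next two theorems are the finite-sample counterparts of Theorems 6.1 and 6.2 of [4].

**Theorem 5.2.** *Let $W$ be either $L$ or $\hat r-\zeta$. For every $\xi$ and $0<\alpha\le1$,*

$$\mathrm E\sup_{S\in\mathcal F}\big\{|W(S)-r(S)|-\alpha r(S)\big\}_+\lesssim\alpha^{-1}\kappa\log(2\beta/\alpha). \tag{5.4}$$

*Proof.* Let $S^*$ attain $r^*$. The triangle inequality in $L^2$ gives $\delta^2\le4r(S)$, so Lemma 5.1 settles the case $W=L$. Expanding $|Sz-z|^2$ yields

$$\hat r(S)-\zeta-L(S)=-2Z(S)-2\chi\big(S^*,(S^*-I)\xi\big). \tag{5.5}$$

Lemma 5.1 controls $Z$. By (5.1), the last term is at most $\alpha r^*+cu/\alpha$ in absolute value, except with probability $4e^{-u}$. Integrate over $u$ and rescale $\alpha$ by a constant. □

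**Theorem 5.3.** *Let $W$ be either $L$ or $\hat r-\zeta$. For every $\xi$ and $0<\alpha\le1$, the adaptive estimator satisfies*

$$\mathrm E|W(\hat S)-r^*|\le\alpha r^*+c\,\alpha^{-1}\kappa\log(2\beta/\alpha). \tag{5.6}$$

*The Q-aggregate satisfies*

$$\mathrm EL(S_{\hat\pi})\le r^*+c\,\kappa\log2\beta . \tag{5.7}$$

*Proof.* Let $\alpha\le1/2$, and let $U$ be the larger of the two suprema in (5.4). Since $\hat S$ minimizes $\hat r$,

$$(1-\alpha)r(\hat S)-U\le\hat r(\hat S)-\zeta\le(1+\alpha)r^*+U .$$

Hence $0\le r(\hat S)-r^*\le4\alpha r^*+4U$. It follows that

$$|W(\hat S)-r^*|\le7\alpha r^*+7U. \tag{5.8}$$

Taking expectations and rescaling $\alpha$ proves (5.6).

For (5.7) we use the basic inequality of Q-aggregation [1], whose derivation we recall. Let $S^*$ attain $r^*$. The criterion defining $\hat\pi$ equals $2\hat r(S_\pi)+\int|(S-S_\pi)z|^2d\pi$. On the segment from $\hat\pi$ to the point mass at $S^*$, it is a quadratic with leading coefficient $|(S_{\hat\pi}-S^*)z|^2$ and nonnegative initial slope. Therefore

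$$2\hat r(S^*)\ge2\hat r(S_{\hat\pi})+\int|\Delta z|^2d\hat\pi .$$

Identity (5.5) holds for any matrix $S$, and $Z$ is affine in $S$. Thus

$$L(S_{\hat\pi})-L(S^*)\le\int\big(2Z-\tfrac12|\Delta z|^2\big)\,d\hat\pi .$$

The integrand is at most twice the first supremum in Lemma 5.1 with $\alpha=1/4$. □

Neither estimator requires knowledge of $\alpha$ or $\sigma$. Under (O), the ratio of the adaptive estimator's risk to $r^*$ tends to 1 whenever $r^*/(\kappa\log2\rho)\to\infty$. This includes smooth means with $r^*=o(p)$, for which an $o(p)$ remainder gives no such comparison.

## 6. Lower bounds

In this section the errors are standard normal and $\mathcal N$ contains all weights. For a given design and given penalties, the *minimax regret* is

$$\mathcal R=\inf_{\hat\xi}\sup_\xi\big\{\mathrm E|\hat\xi-\xi|^2-r^*(\xi)\big\}.$$

The infimum is over all estimators. By sufficiency, it is enough to consider functions of $z$.

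### 6.1. A bound for every design

**Theorem 6.1.** *Let $d\ge2$. For every complete design and every system of orthogonal penalties, with $\kappa$ as in (O),*

$$\tfrac29\kappa\le\mathcal R\lesssim\kappa\log2\rho .$$

*Proof.* The upper bound is (5.7). Let $P_s$ project onto the range of $Q_s$. Put $p_0=p-\sum p_s$ and $k_s=\min(p_s,\lfloor d/2\rfloor)$. The means with $\operatorname{rank}(P_sM)=k_s$ for all $s$ form a smooth cone of dimension

$$f=p_0d+\sum_sk_s(p_s+d-k_s).$$

For such a mean, let $N_s$ be $\lambda$ times the projection onto the null space of $P_sM$. Then $Q(N)m=0$, so $S(N)z$ is unbiased. As $\lambda\to\infty$, $S(N)$ tends to a projection of rank $\dim\ker Q(N)=p_0d+\sum k_sp_s$. Thus, on the cone,

$$r^*\le f-\sum_sk_s(d-k_s)\le f-\tfrac29\kappa .$$

It remains to show that the minimax risk over the cone is at least $f$. In the $\xi$ coordinates, choose a local chart $\varphi$ whose derivative $J$ at 0 is an isometry. For $u\in R^f$ with $|u|\le a$, the cone contains the points

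$$\lambda\varphi(u/\lambda)=\lambda\varphi(0)+Ju+O(1/\lambda).$$

For large $\lambda$, projecting an estimator onto the ball of radius $2a$ about $\lambda\varphi(0)$ does not increase its loss at these points, and it makes the loss bounded. Dropping the $O(1/\lambda)$ term changes the law of $z$ by $o(1)$ in total variation. It therefore changes the risk by $o(1)$, uniformly over such estimators. So the minimax risk over the cone is at least that of an $f$-dimensional normal mean in a ball of radius $a$. The latter tends to $f$ as $a\to\infty$. □

### 6.2. The logarithm is necessary

With a single penalty, the cell counts can be absorbed into $Q_1$, and imbalance costs nothing. With enough penalties, it can cost a logarithm for every free parameter in the weights.

**Theorem 6.2.** *There is an absolute constant $K_0$ with the following property. For all integers $d\ge2$, $K\ge K_0$, $p\ge Kd$ and $\rho\ge1$, there are a design with $p$ cell counts in $\{1,\rho\}$ and $K$ mutually orthogonal projection penalties, some possibly zero, such that*

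$$\mathcal R\gtrsim Kd^2\log\big(2\min\{\rho,\;p/(Kd)\}\big).$$

The construction lets one weight specify a reflection $X$ of $R^d$. The penalties then force the fit to follow a recursion that magnifies small changes in $X$. The expander used for this purpose is obtained as in Harrow [9]. The use of expanders to separate tuples of matrices is close to Pisier [16].

*Proof.* Let $g=\lfloor\min\{\rho,p/(Kd)\}^{1/64}\rfloor$. If $g$ is below an absolute constant, apply Theorem 6.1 to a balanced design with $K$ projections of rank $d$. We may therefore assume that $g$ is large.

*Step 1: reflections.* By Kassabov [10, Theorem 3], the symmetric groups have generating sets of bounded size with Kazhdan constants bounded below. That is, in any orthogonal representation without invariant vectors, each $v$ is moved at least $c|v|$ by some generator. Every permutation is a product of two involutions, so the generators may be taken to be involutions.

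The standard $d$-dimensional representation of the symmetric group on $d+1$ letters is absolutely irreducible. Its conjugation action on trace-zero matrices therefore has no invariant vectors. Hence, for an absolute $q$, there are symmetric orthogonal $d\times d$ matrices $R_1,\dots,R_{q-1}$ such that

$$\sum_{a<q}|R_aB-BR_a|^2\gtrsim|B|^2\qquad\text{whenever }\operatorname{tr}B=0. \tag{6.1}$$

For $h\le d/2$, the projections of rank $h$ contain a $\theta\sqrt h$-separated set, in Frobenius norm, of size at least $(c/\theta)^{h(d-h)}$. This is Szarek's estimate; see Pajor [15]. Take $h=\lfloor d/2\rfloor$ and $\theta=1/g$, and pass from projections to reflections. We obtain a set $\mathcal X$ of symmetric orthogonal matrices with

$$|X-\bar X|\ge\sqrt d/g\quad(X\ne\bar X),\qquad d^2\log g\lesssim\log\#\mathcal X\le d^2\log g .$$

For distinct $X,\bar X\in\mathcal X$, put $R_q=X$, $\bar R_q=\bar X$, and $\bar R_a=R_a$ for $a<q$. The operator $\Psi B=q^{-1}\sum_aR_aB\bar R_a$ is self-adjoint, and

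$$\mathcal E:=\langle B,(I-\Psi)B\rangle=\frac1{2q}\sum_a|R_aB-B\bar R_a|^2 .$$

Write $B=bI+B_0$ with $\operatorname{tr}B_0=0$. By (6.1), $|B_0|\lesssim\sqrt{\mathcal E}$. Also,

$$|b|\,|X-\bar X|\le|XB-B\bar X|+2|B_0|\lesssim\sqrt{\mathcal E}.$$

Thus $|B|^2\lesssim g^2\mathcal E$ for all $B$. In particular, there is a matrix $B$, depending on the pair, with

$$(I-\Psi)B=I_d,\qquad|B|\lesssim g^2\sqrt d. \tag{6.2}$$

*Step 2: separated trajectories.* Let $\ell=g^3$ and $k=q\ell^3d$. Split the identity on $R^k$ into coordinate projections $P_1,\dots,P_q$ of equal rank. Let $G_1,\dots,G_\ell$ be independent Haar matrices in $SO(k)$, and keep only the first $d$ columns of $G_1$. For each $X=R_q\in\mathcal X$, define

$$Z_0=I_d,\qquad Z_j=\sum_aP_aG_jZ_{j-1}R_a\quad(1\le j\le\ell). \tag{6.3}$$

Each step is a Frobenius isometry, so $|Z_j|^2=d$. Call $X$ *good* if $\|Z_j\|^2\le3$ for all $j$.

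We use concentration on $SO(k)$: a function that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-cku^2}$ [14, Theorem 5.17].

Condition on $G_1,\dots,G_{j-1}$, and take a $1/4$-net of the unit sphere in the column space of $Z_{j-1}$. Except with probability $2q9^de^{-c\ell d}$, we obtain

$$|P_aG_jv|^2\le q^{-1}(1+1/\ell)|v|^2$$

for all $a$ and all $v$ in that space. Then $\|Z_j\|^2\le(1+1/\ell)\|Z_{j-1}\|^2$. Each $X$ is therefore good with probability at least $7/8$. By Markov's inequality, at least half of $\mathcal X$ is good with probability at least $3/4$.

For a pair $X\ne\bar X$, let $\Theta_j=Z_j'\bar Z_j$ and take $B$ from (6.2). The conditional mean of $\Theta_j$ given the past is $\Psi\Theta_{j-1}$. Moreover,

$$\langle B,\Theta_j\rangle=\sum_a\operatorname{tr}\big(G_j'P_aG_j\,\bar Z_{j-1}\bar R_aB'R_aZ_{j-1}'\big).$$

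When $\|Z_{j-1}\|^2$ and $\|\bar Z_{j-1}\|^2$ are at most 3, this function of $G_j$ has Lipschitz constant at most $cg^2\sqrt d$. In that case,

$$|\langle B,\Theta_j-\Psi\Theta_{j-1}\rangle|\le d/4 \tag{6.4}$$

except with conditional probability $2\exp(-cg^5d^2)$. There are at most $g^3g^{2d^2}$ choices of $j$ and the pair. We can therefore fix the $G_j$ so that at least half of $\mathcal X$ is good and (6.4) holds for all $j$ and all good pairs.

For a good pair, $|\Theta_j|\le\sqrt{3d}$. By (6.2) and (6.4),

$$\sum_{j<\ell}\operatorname{tr}\Theta_j=\sum_{j=1}^\ell\langle B,\Theta_j-\Psi\Theta_{j-1}\rangle-\langle B,\Theta_\ell-\Theta_0\rangle\le\frac{\ell d}4+cg^2d\le\frac{\ell d}2 .$$

Hence $\sum_j|Z_j-\bar Z_j|^2\ge\ell d$. Let $U_X$ be the stack of $Z_0,\dots,Z_\ell$, normalized to unit norm. Then

$$|U_X-U_{\bar X}|^2\ge1/2\qquad\text{for distinct good }X,\bar X. \tag{6.5}$$

*Step 3: penalties and design.* Now let $Z$ be an arbitrary stack of blocks of the same sizes. Define $A_{a\pm}$ so that $A_{a\pm}Z$ stacks the blocks $\frac12P_a(Z_j\mp G_jZ_{j-1})$, with the rows annihilated by $P_a$ omitted. These matrices do not depend on $X$. Splitting along the two eigenspaces of each $R_a$ gives

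$$\mathcal P_X(Z):=\sum_j\Big|Z_j-\sum_aP_aG_jZ_{j-1}R_a\Big|^2=\sum_{a,\pm}|A_{a\pm}Z(I\pm R_a)|^2 .$$

The kernel of this quadratic form has dimension $d^2$ and contains $U_X$. Compare $Z$ with the exact trajectory started at $Z_0$. Each block differs by at most $(\ell\,\mathcal P_X(Z))^{1/2}$, so the nonzero eigenvalues of $\mathcal P_X$ are at least $\ell^{-2}$. With $\lambda=g^{13}$, the smoother $S_X=(I+\lambda\mathcal P_X)^{-1}$ therefore fixes $U_X$, and

$$|S_X|^2\le d^2+k\ell d\,\ell^4/\lambda^2\le2d^2. \tag{6.6}$$

Stack all the $A_{a\pm}$ into a matrix $A$ with $2k\ell$ rows. Since $|AZ|^2=\frac12\sum_j(|Z_j|^2+|Z_{j-1}|^2)$, we have $\|A\|\le1$. Hence

$$\tilde A=[A,\ (I-AA')^{1/2}]$$

has orthonormal rows. Its row blocks define $2q$ mutually orthogonal projections $Q_{a\pm}=\tilde A_{a\pm}'\tilde A_{a\pm}$. Give one observation to each of the first $d+k\ell$ cells, and $\rho$ observations to each of the $2k\ell$ auxiliary cells.

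In the $\xi$ coordinates, $\tilde A$ is replaced by $[A,\rho^{-1/2}(I-AA')^{1/2}]$. The weights $N_{a\pm}=\lambda(I\pm R_a)^2$ have norm at most $4\lambda$. The resolvent identity therefore gives

$$\|S(N)-(S_X\oplus I)\|\le8\lambda\rho^{-1/2}\le8g^{-19}. \tag{6.7}$$

*Step 4: a prior.* Let $J$ be the number of good $X$. On the first cells, put $\xi=(\frac12\log J)^{1/2}U_X$, with $X$ uniform over the good set. The mutual information between $X$ and the data is at most $\frac14\log J$. By Fano's inequality, any rule misidentifies $X$ with probability at least $1/2$. By (6.5), the Bayes risk on these cells is at least $(\log J)/32$.

There are $\mu=2qg^{12}d^2$ auxiliary coordinates. Give them independent $N(0,\mu/d^2)$ priors, independent of $X$. Their Bayes risk is at least $\mu-d^2$.

By (6.6), the risk of $(S_X\oplus I)z$ is at most $\mu+2d^2$. Under the prior, $\mathrm E|z|^2\lesssim g^{24}d^2$. By (6.7), passing to $S(N)$ changes the square root of the average risk by at most $cg^{-7}d$. The prior mean of $r^*$ is thus at most $\mu+3d^2$. The Bayes risk exceeds this by at least

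$$(\log J)/32-4d^2\gtrsim d^2\log g .$$

Finally, let $K_0=2q$ and take $\lfloor K/K_0\rfloor$ independent copies of the construction. They occupy at most $2Kdg^{12}\le p$ cells, and both Bayes risks and oracle risks add over copies. Set unused penalties to zero. Give each unused cell one observation and an increasingly diffuse normal prior, so that in the limit it contributes $d$ to both risks. The theorem follows. □

Theorems 6.1 and 6.2 determine the price of imbalance. For $d\ge2$, $K\ge K_0$ and integer $\rho\ge1$,

$$\sup\mathcal R\asymp Kd^2\log2\rho, \tag{6.8}$$

where the supremum is over all $p$, all complete designs of imbalance at most $\rho$, and all systems of $K$ orthogonal penalties. If $p\ge(Kd)^2$ is held fixed, case (G) shows that the order is $Kd^2\log(2\min\{\rho,p\})$.

The extremal penalties are specially constructed. We do not know whether the logarithm is needed for tensor-product penalties. Nor do we claim that the dependence on $\alpha$ in (5.6) is optimal.

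## 7. Extensions

We now consider sequences of problems in which $p$, $d$, $K$, the design and the penalties may all vary. The entries of $E$ are i.i.d. from a fixed law with mean 0 and variance 1, and no further moments are assumed. We require that, in case (O) or (G),

$$\kappa\log2\beta=o(pd). \tag{7.1}$$

### 7.1. Errors with two moments

**Theorem 7.1.** *Assume (7.1), and let $W$ be $L$ or $\hat r$. For each $0<\alpha\le1$,*

$$\sup_\xi\mathrm E\sup_{S\in\mathcal F}\{|W(S)-r(S)|-\alpha r(S)\}_+=o(pd). \tag{7.2}$$

*If $\mathcal N$ contains the zero weights, then also*

$$\sup_\xi\mathrm E|W(\hat S)-r^*|=o(pd). \tag{7.3}$$

*Proof.* Fix $\theta>0$. By truncating and standardizing, obtain bounded i.i.d. errors $E_{ij}^\circ$ with mean 0, variance 1 and $\mathrm E(E_{ij}-E^\circ_{ij})^2\le\theta^2$. Mark the corresponding quantities with a circle. The risk function $r$ is unchanged, and $w=|\varepsilon-\varepsilon^\circ|$ satisfies $\mathrm Ew^2\le\theta^2pd$.

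Both $\sqrt{L(S)}$ and $|(I-S)z|$ are 1-Lipschitz in $\varepsilon$ and are at most $\sqrt{r(S)}+|\varepsilon|$. Therefore

$$|W(S)-W^\circ(S)|\le\tfrac\alpha2r(S)+(1+2/\alpha)w^2+2w|\varepsilon^\circ| .$$

Apply Theorem 5.2, with $\alpha/2$, to the bounded errors. Since $\mathrm E|\zeta^\circ|=O(\sqrt{pd})$, the left side of (7.2) is at most

$$\{(1+2/\alpha)\theta^2+2\theta+o(1)\}\,pd .$$

Letting $\theta\to0$ proves (7.2). The same comparison shows that $\mathrm E|\zeta|=o(pd)$.

If the zero weights are allowed, then $r^*\le pd$. Now (7.3) follows from the argument for (5.8), on letting $\alpha\to0$. □

For fixed $d$ and $K$, case (G) satisfies (7.1) as $p\to\infty$, for all penalties and complete designs. If $|\xi|^2\le ap$, then $r(S)\le(a+d)p$ for every $S$. Thus (7.2) yields Theorem 6.1 of [4], without the fourth moment and without the bound on the weights. Likewise, (7.3) yields Theorem 6.2 of [4], with the bound on the signal removed as well.

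For orthogonal penalties, bounded $\rho$, $d\ge2$, normal errors and unrestricted weights, condition (7.1) in case (O) is also necessary for regret $o(pd)$. This follows from our Theorem 6.1.

### 7.2. Estimated error covariance

Suppose that $Y=CM+E\Sigma^{1/2}$, with $\Sigma$ positive definite, and that the loss is $|C(\hat M-M)\Sigma^{-1/2}|^2$. Let $r^*$ be the oracle risk for the data $Y\Sigma^{-1/2}$.

The *plug-in estimator* applies the adaptive procedure to $Y\hat\Sigma^{-1/2}$ and multiplies the fit by $\hat\Sigma^{1/2}$. If $\hat\Sigma$ is singular, it returns the least squares fit with estimated risk $pd$. Beran [4, Section 7.1] suggests that convergence of risk needs conditions on $\hat\Sigma$ that are hard to verify. For his Theorem 6.2 with unrestricted weights, consistency in mean suffices. No inverse moments are needed, and $\hat\Sigma$ may depend on $z$.

**Theorem 7.2.** *Assume (7.1), and allow all weights. Put $\omega=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|$, and suppose that $\mathrm E\omega\to0$ uniformly over some set of means. Let $V$ be the loss or the minimized estimated risk of the plug-in estimator. Then $\mathrm E|V-r^*|=o(pd)$, uniformly over that set.*

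*Proof.* Work in the canonical coordinates of $Y\Sigma^{-1/2}$. Put $\Omega=(\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2})\otimes I_p$. The class of all weights is invariant under congruence. The plug-in candidates are therefore $S_\Omega z$ and their limits, where

$$S_\Omega=(\Omega+B)^{-1}\Omega,\qquad B=D^{-1/2}Q(N)D^{-1/2}.$$

Their estimated risks are $|\Omega^{1/2}(I-S_\Omega)z|^2+2\operatorname{tr}S_\Omega-pd$. With $S=(I+B)^{-1}$,

$$S_\Omega-S=(\Omega+B)^{-1}(\Omega-I)(I-S).$$

On the event $\{\omega\le\theta\}$, where $\theta\le1/2$, the product of the first two factors has norm at most $3\theta$. The loss and estimated risk of $S_\Omega$ then differ from $L(S)$ and $\hat r(S)$ by at most an absolute constant times

$$\theta\,\{r(S)+|\varepsilon|^2+pd\}.$$

This holds uniformly in $N$, and hence for limits. Take $\theta$ to be a small multiple of $\alpha$. By (7.2) and the argument for (5.8), this event contributes at most $\{O(\alpha)+o(1)\}pd$ to $\mathrm E|V-r^*|$.

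The complementary event has probability tending to zero. Comparison with $N=0$ shows that the minimized estimated risk lies in $[-pd,pd]$ and that the selected fit satisfies $|\Omega^{1/2}(z-\hat\xi)|^2\le2pd$. Its loss is therefore at most $2|\varepsilon|^2+4pd(1+\omega)$. This bound also holds when $\hat\Sigma$ is singular. Since $r^*\le pd$, $\mathrm E|\zeta|=o(pd)$ and $\mathrm E\omega\to0$, the complementary event contributes $o(pd)$. Let $\alpha\to0$. □

Consider the residual estimator $\hat\Sigma=Y'(I-CC^+)Y/(n-p)$ under Beran's assumption of four moments. Each entry of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$ has mean zero and variance $O(1/(n-p))$. The condition on $\omega$ therefore holds over all means when $d^2=o(n-p)$.

## 8. Example

Take a complete two-way layout with sub-Gaussian errors. Penalize the overall mean, the two main effects and the interaction as in [4], using any annihilators. Then $K=4$, and Theorem 5.3 bounds the regret of the Q-aggregate by a constant times $d^2\log2\rho$, however many levels the factors have. If the errors are normal, $d\ge2$ and some penalty has rank at least $d$, Theorem 6.1 shows that no estimator has worst-case regret below $2d^2/9$. For bounded imbalance, the cost of learning the four weight matrices is then of exact order $d^2$.
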